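# Learning Against an Imperfectly Monitored Agent: A Sum-Capacity Law for Independent Monitoring with Hindsight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ceren, Doshi and Banerjee study reinforcement learning by an agent that knows how actions are monitored but not how its environment works, and they obtain locally optimal policies. We ask how many episodes of horizon $T$ such an agent needs to be *globally* near-optimal against an unrestricted opponent.

Suppose that each side monitors the other through its own known memoryless channel, with Shannon capacities $C_i$ (the learner's) and $C_j>0$ (the opponent's). Suppose also that the opponent's history determines the return and is disclosed after each training episode. We prove that $\exp(T(C_i+C_j)+o(T))$ episodes are necessary and sufficient for a given constant average regret against opponents that adapt between episodes.

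The same number is necessary against a single fixed opponent if the learner's signal is noisy enough. This includes Gaussian signals at every signal-to-noise ratio. Without disclosure, for finite signals and a fixed opponent, the exponent is $\Theta(C_i+C_j\ln(e+1/C_j))$, with constants that depend on the number of the learner's actions.

## 1. INTRODUCTION

Reinforcement learning (RL) under partial observability must contend with a number of histories that is exponential in the horizon. Perkins' MCES-P [2] responds by hill climbing in policy space. Ceren, Doshi and Banerjee [1] bring this method to multiagent settings. Their MCES-IP uses a known monitoring function to infer the other agent's actions, sorts samples by those actions, and prunes rare observation sequences. Its guarantee is local, it assumes a stationary opponent, and it samples a neighborhood that contains a policy for every unpruned observation sequence.

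Their work raises a basic question: *given the monitoring function, how many episodes does learning really take?* We show that the answer is governed by how much information the agents can exchange by watching each other. Our contributions are as follows.

1. We give an algorithm, MC-CAP, that competes with every history-dependent policy, even when the opponent is also learning. It requires disclosure of the opponent's history after each episode. Its sample complexity is $e^{T\bar C+o(T)}$, where $\bar C$ is a capacity of the joint monitoring function (Theorem 1).
2. We prove this exponent optimal against adaptive opponents for independent monitoring channels with $C_j>0$, where it equals $C_i+C_j$. It is also optimal for a class of models with public and private signals (Theorem 2).
3. For independent monitoring, we prove that one fixed opponent already forces the exponent $C_i+C_j$ if the noise in the learner's signal has entropy at least $C_j$ (Theorem 3).
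4. For finite independent monitoring and a fixed opponent, we determine the exponent without disclosure up to constant factors (Theorem 4).

The learner knows the monitoring function and needs no set of candidate opponent models. Disclosure is used in training only; learned policies act on the learner's own signals. All bounds count episodes, and we make no claim of computational efficiency.

## 2. RELATED WORK

Learning a general POMDP requires exponentially many episodes [7], and importance sampling gives an exponential upper bound [8]. Against adaptive opponents, Bai et al. [3] and Fiegel et al. [4] need a number of episodes roughly equal to the number of the learner's histories, without disclosure. Lee et al. [5] disclose hidden states in hindsight and obtain bounds polynomial in their number. An unrestricted opponent, however, has a hidden state for each of its histories. Liu et al. [9] treat adaptive opponents with disclosed histories under a revealing condition. These bounds do not improve as monitoring becomes noisier.

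The closest work is that of Eldowa et al. [6] on mediator feedback. They bound the regret against $N$ policies by roughly $\sqrt{\mathcal C n\ln N}$, where $\mathcal C$ is a chi-squared capacity of the channel from policies to outcomes. In our setting $\ln N$ is proportional to the number of observation sequences. We replace that factor by one governed by the capacity of the *reverse* channel, and we prove that the two Shannon capacities add.

Our algorithm combines known ingredients. Regularizing with a reference transition law comes from [3, 4], and optimistically biased loss estimates come from implicit exploration [11]. Chatterjee and Diaconis [10] show that relative entropy sets the cost of importance sampling, which essentially explains the one-way case $C_i=0$.

Our lower bounds use two-way codes [12] and the extraction of common randomness from channel noise [13, 14]. Those results concern cooperating parties, whereas a learner would rather not cooperate. We compel it with a quadratic score [17] and a statistical review [18]. Theorem 4 borrows analytic extrapolation from population recovery [19] and resilient functions from agnostic learning lower bounds [20].

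## 3. BACKGROUND

**Episodes.** An episode has $T$ rounds. In each round, the learner $i$ and the opponent $j$ choose actions $a\in A$ and $b\in B$ from finite sets, with $|A|\ge2$. They then receive signals $x\in X$ and $y\in Y$, drawn from a known monitoring function $O(x,y\mid a,b)$. Signals may be continuous. In that case $O$ is a density with respect to a product measure, and sums over signals mean integrals.

At the end, $j$ chooses a payment $r\in\{0,1\}$, which is $i$'s return. The agents' histories are
$$u=(a_t,x_t)_{t\le T},\qquad v=((b_t,y_t)_{t\le T},r).$$
Each agent's policy, $\pi$ or $\sigma$, is an arbitrary randomized function of its own past. Thus $j$ may stand for the entire rest of the system, including an unknown hidden state and reward function (Section 6).

Write $\pi(u)$ and $\sigma(v)$ for the products of the choice probabilities, and let $c(u,v)=\prod_tO(x_t,y_t\mid a_t,b_t)$. Then $(u,v)$ has law $\pi(u)c(u,v)\sigma(v)$. Let $J(\pi,\sigma)$ be the expected return, and put
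$$c_\pi(v)=\sum_u\pi(u)c(u,v).$$
The learner can evaluate $c_\pi$ without knowing $\sigma$.

**Sample complexities.** With *disclosure*, $i$ is shown $v$ after each training episode. An *adaptive* opponent chooses its policy $\sigma_k$ for episode $k$ from the record of earlier episodes. The regret after $n$ episodes is
$$\mathrm{Reg}_n=\sup_\pi\sum_{k=1}^n\big[J(\pi,\sigma_k)-J(\pi_k,\sigma_k)\big].$$
We study three quantities.

- $n_{\rm adapt}(T,\epsilon)$ is the least $n\ge1$ for which some learner with disclosure has $\mathbb E\,\mathrm{Reg}_n\le\epsilon n$ against every adaptive opponent.
- $n_{\rm fixed}(T,\epsilon)$ is the least $n\ge1$ after which some learner with disclosure outputs a policy of expected suboptimality at most $\epsilon$ against every fixed $\sigma$.
- $n_{\rm blind}(T,\epsilon)$ is defined like $n_{\rm fixed}$, but the learner sees only $u$ and $r$.

Outputting a randomly chosen $\pi_k$ shows that $n_{\rm fixed}\le n_{\rm adapt}$. Throughout, $O$ and $\epsilon$ are fixed, $T\to\infty$, and information is measured in nats.

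**Capacities.** Monitoring is *independent* if $O(x,y\mid a,b)=W_i(x\mid b)\,W_j(y\mid a)$. We then write $C_i$ and $C_j$ for the Shannon capacities of $W_i$ and $W_j$. For any $O$, define
$$\bar C=\inf_{q,q'}\ \max_{a,b}\ D\big(O(\cdot,\cdot\mid a,b)\,\big\|\,q(\cdot\mid a)\otimes q'(\cdot\mid b)\big),\tag{1}$$
where $q$ and $q'$ are conditional laws on $X$ and $Y$.

We use three classical results.

- **Channel coding** [16]. A memoryless channel $W$ with finite input has capacity $\min_q\max_bD(W(\cdot\mid b)\|q)$. Every smaller rate is achievable with maximal error probability tending to zero.
- **Slepian–Wolf coding** [15]. Let $(z_t,b_t)_{t\le\ell}$ be i.i.d. and finite-valued. At any rate above $H(z\mid b)$, the sequence $(z_t)$ has an encoding from which a decoder holding $(b_t)$ recovers it with probability tending to one.
- **Two-way coding** [12]. Let the signals be finite, and let $a$ and $b$ be independent. With i.i.d. random codebooks of rates below $I(a;y\mid b)$ and $I(b;x\mid a)$, each agent decodes the other's message with probability tending to one.

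The first result gives $\bar C\le C_i+C_j$ for independent monitoring.

For finite signals, average the divergence in (1) over a joint action law $p$. The result is linear in $p$ and convex in $(q,q')$, and it is minimized by the conditional marginals. The minimax theorem therefore gives
$$\bar C=\max_{p(a,b)}\big[I(a;y\mid b)+I(b;x\mid a)+I(x;y\mid a,b)\big].\tag{2}$$

## 4. RL IN MULTIAGENT SETTINGS WITH DISCLOSURE

### 4.1 The MC-CAP Algorithm

MCES-IP credits an episode to one transformation of the policy. MC-CAP credits it to *every* history $u$ that might have accompanied the disclosed $v$, in proportion to its likelihood. The weights are clipped at a level $M$, and this clipping takes the place of pruning.

The algorithm allows any known return $R(u,v)\in[0,1]$, such as the payment $r$ or an average of stage payoffs. Let $q(u)=\prod_tq(x_t\mid a_t)$.

**Algorithm 1: MC-CAP**

*Require:* reference law $q$, clipping level $M$, and rate $\gamma\in(0,1]$.

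Let $\pi_1$ be the uniform policy. For $k=1,\dots,n$:

1. Play $\pi_k$ and receive $v_k$.
2. For every complete history $u$, set
$$\hat\ell_k(u)=(1-R(u,v_k))\min\Big\{M,\frac{c(u,v_k)}{q(u)\,c_{\pi_k}(v_k)}\Big\},\qquad U(u)=\frac\gamma M\hat\ell_k(u).$$
3. Working backward over partial histories $h$, set
$$Q(h,a)=\sum_xq(x\mid a)\,U(hax),\qquad U(h)=-\ln\sum_a\pi_k(a\mid h)e^{-Q(h,a)}.$$
4. Set $\pi_{k+1}(a\mid h)=\pi_k(a\mid h)\,e^{U(h)-Q(h,a)}$.

**THEOREM 1 (CAPACITY SUFFICES).** *Let $\bar C<\infty$ and $\epsilon\in(0,1)$, and let the return be any known $R(u,v)\in[0,1]$. With disclosure and suitable parameters, MC-CAP satisfies $\mathbb E\,\mathrm{Reg}_n\le\epsilon n$ against every adaptive opponent, for all $n\ge e^{T\bar C+o(T)}$.*

All proofs are in the Appendix. Since the opponent may adapt, both agents can run MC-CAP at once, each with its own known return and with disclosure. Their empirical play is then, in expectation, an $\epsilon$-coarse correlated equilibrium.

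### 4.2 Adaptive Opponents

**THEOREM 2 (SUM-CAPACITY LAW).** *Fix $\epsilon\in(0,1)$.*

*(a) For independent monitoring with $C_j>0$,*
$$n_{\rm adapt}(T,\epsilon)=e^{T(C_i+C_j)+o(T)}.$$

*(b) Let the signals be finite and of the form $x=(o,\omega_i)$, $y=(o,\omega_j)$, with $\omega_i$ and $\omega_j$ independent given $(a,b,o)$. Suppose that the law of $y$ depends on $a$ for some $b$, and that independent actions attain the maximum in (2). Then $n_{\rm adapt}(T,\epsilon)=e^{T\bar C+o(T)}$.*

The exponent is the same for every $\epsilon$. Below the threshold, a learner can be held to a return near 0 while the best policy earns nearly 1.

The reason is that the agents can use their actions to agree on a random key. The opponent then pays only for a password attached to a key that it has never seen before.

### 4.3 Fixed Opponents

A fixed opponent, as assumed in [1], cannot demand a new key. The learner could send the same message in every episode, and then only $e^{TC_i}$ passwords would matter. Nevertheless, the sum of the capacities can be forced.

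Draw $b$ from a capacity-achieving input law of $W_i$, and let $\beta(x)$ be the posterior law of $b$ given $x$. Define the *noise entropy* $N_i$ in two cases:

- If $X$ is finite, let $N_i=H(\beta(x)\mid b)$.
- If the law of $\beta(x)$ has no atoms, let $N_i=\infty$.

The second case includes $x=\mu_b+\text{Gaussian noise}$ whenever the means $\mu_b$ are not all equal.

**THEOREM 3 (ONE FIXED OPPONENT).** *Consider independent monitoring with $C_j>0$, where $W_i$ falls under one of these two cases. For every $\epsilon\in(0,1)$,*
$$\max\{C_j,\ C_i+\min(C_j,N_i)\}-o(1)\ \le\ \frac{\ln n_{\rm fixed}(T,\epsilon)}T\ \le\ C_i+C_j+o(1).$$
*In particular, if $N_i\ge C_j$, then $n_{\rm fixed}(T,\epsilon)=e^{T(C_i+C_j)+o(T)}$.*

In the proof, the opponent makes the learner spend its whole channel on reporting its own observation noise. The opponent never sees that noise. It can still verify the report, because false reports predict its own random actions less well. The key thereby gains $TC_j$ nats that the learner transmits but cannot choose.

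## 5. LEARNING WITHOUT DISCLOSURE

Without disclosure, the weights in Algorithm 1 cannot be computed. The capacities still determine the order of the exponent, but they no longer enter symmetrically.

**THEOREM 4 (NO DISCLOSURE).** *Consider independent monitoring with finite signals and $C_j>0$, and fix $\epsilon\in(0,1/4)$. For all sufficiently large $T$,*
$$\frac{\ln n_{\rm blind}(T,\epsilon)}T=\Theta\Big(C_i+C_j\ln\big(e+1/C_j\big)\Big),$$
*with constants that depend only on $|A|$.*

Suppose that both capacities are close to a small value $C$. Seeing the other agent's history during training then lowers the exponent by a factor of order $\ln(1/C)$.

## 6. EXAMPLES

**Binary monitoring.** Let each agent have two actions, which the other misreads with probability $\nu<1/2$. Write $h$ for the binary entropy. Then $C_i=C_j=\ln2-h(\nu)$ and $N_i=h(\nu)$, so Theorem 3 is exact for $\nu\ge0.111$.

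| $\nu$ | Learner's histories | MCES-P neighbors | $n_{\rm adapt}$ | $n_{\rm fixed}$ |
|---|---|---|---|---|
| 0.05 | 4 | 2 | 2.69 | between 2 and 2.69 |
| 0.15 | 4 | 2 | 1.72 | 1.72 |
| 0.30 | 4 | 2 | 1.18 | 1.18 |

*Table 1: Base of the exponential growth in $T$.*

At the 15% noise level used in [1], global near-optimality with disclosure takes exponentially fewer episodes than a policy has local neighbors.

**An unknown hidden state.** As in [1], let both actions drive a hidden state with unknown dynamics. The state produces the return and a public signal $o\in\Omega$. Place no limit on the number of states. Suppose that $i$'s private signal is generated from $j$'s action alone, by a known channel of capacity $C$.

Merge the state and $j$ into one opponent. Its action is the pair consisting of $o$ and $j$'s action, and its signal is $y=a$. Then $C_j=\ln|A|$ and $C_i=\ln|\Omega|+C$. Here $o$ may depend on the current action $a$, which the proof of Theorem 1 permits (see the remark after it). Hence
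$$\big(|A|\,|\Omega|\,e^{C}\big)^{T+o(T)}$$
episodes suffice. Only $j$'s *actions* need to be disclosed, and these are exactly what MCES-IP tries to infer. If the private signals are Gaussian and $C>0$, Theorem 3 shows that this many episodes are necessary for a fixed environment and opponent.

## 7. CONCLUDING REMARKS

Under independent monitoring with disclosure, the exponent of learning against an adaptive opponent is the rate at which the two agents could communicate. Sufficient observation noise lets a stationary opponent impose the same cost.

Our results leave three gaps. When $N_i<C_j$, Theorem 3 determines the exponent only within a factor of two. For joint monitoring functions outside Theorem 2, we state only the upper bound. Theorem 4 determines its exponent only up to constants.

## APPENDIX

### Proof of Theorem 1

Fix $\delta>0$, and choose $q,q'$ for which every divergence in (1) is at most $\bar C+\delta$. Put $M=e^{T(\bar C+3\delta)}$ and $q'(v)=\prod_tq'(y_t\mid b_t)$. The divergences are finite, so histories with $q(u)=0$ have probability zero and may be ignored.

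**Step 1: clipping is rare.** We claim that
$$\tau_T:=\sup_{\pi,\sigma}\Pr\big[c(u,v)>Mq(u)c_\pi(v)\big]\to0.$$
Write
$$\frac{c(u,v)}{q(u)c_\pi(v)}=\frac{c(u,v)}{q(u)q'(v)}\cdot\frac{q'(v)}{c_\pi(v)}.$$

The history $v$ has law $\sigma(v)c_\pi(v)$. The second factor therefore has mean at most $\sum_v\sigma(v)q'(v)=1$, and it exceeds $e^{\delta T}$ with probability at most $e^{-\delta T}$.

The logarithm of the first factor is a sum of $T$ terms. Generate the signals from one i.i.d. sequence for each action pair, reading the next entry whenever that pair is played. Within each sequence the terms are integrable, with mean at most $\bar C+\delta$. By the strong law, the first $T$ partial sums of all these sequences are within $o(T)$ of their means, with probability tending to one. This event does not depend on the policies. On it, the first factor is at most $e^{T(\bar C+2\delta)}$ for large $T$. The claim follows.

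**Step 2: the estimates.** For every $\pi$, the product $q(u)\pi(u)$ is a probability law. Write $\langle\pi,f\rangle=\sum_uq(u)\pi(u)f(u)$, and define
$$\ell_k(u)=\frac1{q(u)}\sum_vc(u,v)\sigma_k(v)(1-R(u,v)).$$
Then $\langle\pi,\ell_k\rangle=1-J(\pi,\sigma_k)$.

Let $\mathbb E_k$ denote expectation given the past and $\sigma_k$. Since $v_k$ has law $\sigma_kc_{\pi_k}$, the definition of $\hat\ell_k$ gives
$$\mathbb E_k\hat\ell_k(u)\le\ell_k(u),\qquad \langle\pi_k,\hat\ell_k\rangle\le1,\qquad \mathbb E_k\langle\pi_k,\hat\ell_k\rangle\ge\langle\pi_k,\ell_k\rangle-\tau_T.\tag{3}$$

**Step 3: the update.** Let $\eta=\gamma/M$. Applying Jensen's inequality at each level of the recursion gives $e^{-U(\emptyset)}\le\langle\pi_k,e^{-\eta\hat\ell_k}\rangle$. Now use $-\ln z\ge1-z$, the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\langle\pi_k,\hat\ell_k^2\rangle\le M$. These yield
$$U(\emptyset)\ge\eta\langle\pi_k,\hat\ell_k\rangle-\eta^2M/2.$$

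Under the law $q\pi$, the terms $U(h)-Q(h,a)$ telescope in expectation. Hence, for every $\pi$,
$$\Big\langle\pi,\ln\frac{\pi_{k+1}}{\pi_k}\Big\rangle=U(\emptyset)-\eta\langle\pi,\hat\ell_k\rangle.$$
The left sides sum over $k$ to at most $T\ln|A|$. Therefore
$$\sum_k\big(\langle\pi_k,\hat\ell_k\rangle-\langle\pi,\hat\ell_k\rangle\big)\le\frac{MT\ln|A|}\gamma+\frac{\gamma n}2.\tag{4}$$

**Step 4: all policies at once.** Put $S(u)=\eta\sum_k\big(\hat\ell_k(u)-(1+\gamma)\ell_k(u)\big)$. We have $e^{\gamma z}\le1+\gamma(1+\gamma)z$ for $z\in[0,1]$. Together with (3), this gives $\mathbb Ee^{S(u)}\le1$.

Every policy satisfies $\pi\le|A|^T\pi_1$. Thus
$$\langle\pi,S\rangle\le\ln\langle\pi,e^S\rangle\le T\ln|A|+\ln\langle\pi_1,e^S\rangle.$$
The last term does not depend on $\pi$, and its mean is at most zero. It follows that
$$\mathbb E\sup_\pi\sum_k\langle\pi,\hat\ell_k-\ell_k\rangle\le\frac{MT\ln|A|}\gamma+\gamma n.\tag{5}$$

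For $n\ge MT\ln|A|$, take $\gamma=\sqrt{MT\ln|A|/n}$. Combining (3), (4) and (5),
$$\mathbb E\,\mathrm{Reg}_n\le4\sqrt{nMT\ln|A|}+\tau_Tn.$$
For large $T$, this is at most $\epsilon n$ whenever $n\ge e^{T(\bar C+4\delta)}$. Since $\delta$ was arbitrary, the theorem follows. ∎

*Remark.* Suppose that $y=a$ and $q'$ is uniform, as in Section 6. If the opponent sees $y_t$ before choosing $b_t$, the law of $(u,v)$ still factors as $\pi c\sigma$, and $\sum_v\sigma(v)q'(v)$ is still 1. The proof is then unchanged.

### Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, put $T'=T-\lceil\sqrt T\rceil$ and let $\rho$ be smaller than the claimed exponent.

**Agreeing on a key.** We construct a protocol of $T'$ rounds after which the agents hold keys $K_i,K_j$ in a finite set, such that
$$\Pr[K_i\ne K_j]=o(1),\qquad\max_{|S|\le e^{\rho T'}}\Pr[K_j\in S]=o(1).\tag{6}$$

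In case (a), each agent sends a uniform message at a rate close to the capacity available to it. A channel of zero capacity carries a single message. The key is the pair of messages.

In case (b), use two-way coding with the maximizing product law. The key consists of both messages and the sequence of public signals. Here $I(x;y\mid a,b)=H(o\mid a,b)$. Over the random codebooks, the law of large numbers shows that, with probability $1-o(1)$, the realized public sequence has conditional probability $e^{-T'H(o\mid a,b)+o(T)}$ given the codewords. Fix codebooks for which this event and correct decoding have probability $1-o(1)$. By (2), rates close enough to their limits give (6).

**The opponent.** Give each key $K$ an independent uniform label $\phi(K)\in\{1,\dots,T\}$. The opponent runs its side of the protocol. In the remaining rounds, it fixes an action under which $y$ depends on $a$, and it decodes a label using a code of maximal error $o(1)$. It pays exactly when $K_j$ has occurred in no earlier episode and the decoded label is $\phi(K_j)$.

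The label of a new key is independent of everything that precedes the payment. Every learner therefore earns at most $1/T$ per episode in expectation.

Now consider the policy that runs the protocol and then sends $\phi(K_i)$. By (6), it earns $1-o(1)$ against each $\sigma_k$ with $k\le e^{\rho T'}$. The expected regret, averaged over $\phi$, is thus at least $(1-o(1))n$ for every $n\le e^{\rho T'}$. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1.

For the lower bound $C_j$, let the opponent decode one of $\lceil e^{\rho T}\rceil$ messages, where $0<\rho<C_j$. It pays only for one secret message, chosen uniformly. Training and one evaluation episode together test at most $n+1$ messages. The learned policy thus has expected value at most $(n+1)e^{-\rho T}$, while the optimum is $1-o(1)$.

For the remaining bound, let $p$ be the input law used to define $N_i$.

**LEMMA.** *Let $\mathcal Z\subset\mathbb R^B$ be finite, and suppose that $\beta(x)$ almost surely has a unique nearest point $z$ in $\mathcal Z$. Let $\theta\in(0,1)$ satisfy $\theta H(z\mid b)<C_j$. Then*
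$$\liminf_T\frac{\ln n_{\rm fixed}(T,\epsilon)}T\ge\rho:=(1-\theta)C_i+\theta H(z).$$

*Proof.* Fix $\delta>0$, an integer $K$, and an integer $D>\ln|\mathcal Z|/C_j$. Use $K+1+D$ blocks of length $L=\lfloor T/(K+1+D)\rfloor$, and ignore leftover rounds. Put $\ell=\lfloor\theta L\rfloor$.

**The opponent's actions.** In block $k\le K$, the opponent first plays $\ell$ independent actions drawn from $p$, denoted $\mathbf b_k$. Call these the *test rounds*. Let $\mathbf z_k\in\mathcal Z^\ell$ list the nearest points of the learner's posteriors in them.

In the rest of the block, the opponent sends a uniform message $m_k$, out of $\lceil e^{(L-\ell)(C_i-\delta)}\rceil$ possibilities. After block $K$ it plays a constant action. None of its actions depends on its signals.

The *true key* is $(\mathbf m,\mathbf z)=(m_k,\mathbf z_k)_{k\le K}$. Its law does not depend on the learner's policy. Each possible key receives an independent uniform label $\phi\in\{1,\dots,T\}$, fixed across episodes.

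**The intended policy.** In block $k+1$, the learner sends a Slepian–Wolf encoding of $\mathbf z_k$. This fits because $\theta H(z\mid b)<C_j$.

Identify $\mathcal Z$ with a cyclic group. In the last $D$ blocks, the learner sends the checksum $\sum_k\mathbf z_k$ and the label of the key. This fits by the choice of $D$.

**The payment.** From the received encoding and $\mathbf b_k$, the opponent decodes an estimate $\tilde{\mathbf z}_k$. It then forms a second estimate,
$$\hat{\mathbf z}_k=(\text{received checksum})-\sum_{l\ne k}\tilde{\mathbf z}_l.$$
The purpose of this step is that $\hat{\mathbf z}_k$ is computed without using $\mathbf b_k$.

Define the score $s(z',b)=2z'(b)-\|z'\|^2$ and let $\bar s=\mathbb E\,s(z,b)$. The opponent pays exactly when both of the following hold:

- The average of $s(\hat z_t,b_t)$ over the $K\ell$ test rounds is at least $\bar s-T^{-1/4}$.
- The received label is $\phi(\mathbf m,\hat{\mathbf z})$.

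Under the intended policy, all decodings succeed with probability $1-o(1)$. By Hoeffding's inequality, so does the score test. The optimal value is therefore $1-o(1)$ for every $\phi$.

**Passing the test requires a nearly truthful report.** Fix any learner policy. Define
$$s_x(z')=\mathbb E[s(z',b)\mid x]=\|\beta(x)\|^2-\|z'-\beta(x)\|^2.$$
This is uniquely maximized at $z$. Let $g(x)>0$ be the gap to the next best value, with $g=1$ if $|\mathcal Z|=1$.

Condition on both agents' signals, on $\mathbf m$, and on $\mathbf b_l$ for all $l\ne k$. This determines $\hat{\mathbf z}_k$. The entries of $\mathbf b_k$ remain independent with laws $\beta(x_t)$, because they influence the conditioning variables only through the signals $x_t$.

Apply Hoeffding's inequality to each of the $K$ blocks under this conditioning, and once more to the i.i.d. variables $s_{x_t}(z_t)$. With probability $1-o(1)$, summing over test rounds,
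$$\sum_ts(\hat z_t,b_t)\le\sum_ts_{x_t}(\hat z_t)+K\ell T^{-1/4},\qquad\sum_ts_{x_t}(z_t)\le K\ell(\bar s+T^{-1/4}).$$
On this event, passing the score test implies
$$\sum_tg(x_t)\mathbf 1[\hat z_t\ne z_t]\le3K\ell T^{-1/4}.$$

By Markov's inequality, with probability $1-o(1)$ only $o(T)$ test rounds have $g(x_t)<T^{-1/8}$. Among the other test rounds, at most $3K\ell T^{-1/8}$ have $\hat z_t\ne z_t$. So, outside an event of probability $o(1)$, passing implies that $\hat{\mathbf z}$ is within Hamming distance $o(T)$ of $\mathbf z$. All these estimates are uniform over policies.

**Counting.** Let $n\le e^{KL(\rho-3\delta)}$. After each training episode, give the learner the key $(\mathbf m,\hat{\mathbf z})$ and its label, in addition to $v$. Call these keys *used*. Given the training record, the labels of unused keys remain independent and uniform.

Run the output policy for one more episode. With probability $1-o(1)$, the true key is one whose probability is at most $e^{-KL(\rho-2\delta)}$. At most $ne^{o(T)}$ keys are obtained from a used key by changing $o(T)$ entries of $\hat{\mathbf z}$. The probability of passing the score test with a used key is therefore $o(1)$.

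With an unused key, the label is correct with probability $1/T$. Averaged over $\phi$, the output policy thus has value $o(1)$, and so some $\phi$ defeats the learner. Letting $\delta\to0$ and $K\to\infty$ proves the lemma. ∎

If $X$ is finite, let $\mathcal Z$ be the set of possible posteriors. Then $z=\beta(x)$ is sufficient for $b$, so $H(z)=C_i+N_i$ and $\rho=C_i+\theta N_i$. The supremum over admissible $\theta$ is $C_i+\min(C_j,N_i)$.

If $\beta(x)$ has no atoms, take a fine finite net of the simplex and perturb its points slightly, independently and with continuous laws. By Fubini's theorem, almost every such perturbation makes ties have probability zero. As the mesh shrinks, the largest cell probability tends to zero. Hence $H(z\mid b)\ge H(z)-\ln|B|\to\infty$. Choose $\theta$ so that $\theta H(z\mid b)$ approaches $C_j$ from below. Then $\theta\to0$ and $\rho\to C_i+C_j$. ∎

### Proof of Theorem 4

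Write $W_a=W_j(\cdot\mid a)$, let $\bar W$ be the average of the $W_a$, and put
$$\Delta=\max_{a,a'}\frac12\sum_y\frac{(W_a(y)-W_{a'}(y))^2}{W_a(y)+W_{a'}(y)}\in(0,1].$$
Call a maximizing pair of actions $+1$ and $-1$. Let $s=(W_+-W_-)/(W_++W_-)$, with $0/0=0$.

For $a\ne a'$ we have $\bar W\ge(W_a+W_{a'})/|A|$. Convexity then gives $\chi^2(W_a\|\bar W)\le2|A|\Delta$.

A uniform input on $\pm1$ has mutual information
$$\mathbb E\Big[\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s)\Big]\ge\frac{\mathbb Es^2}2=\frac\Delta2.$$
Thus $\Delta/2\le C_j\le2|A|\Delta$. It suffices to prove that the exponent has order $C_i+\Delta\ln(e/\Delta)$.

**Upper bound.** By Theorem 1, for every fixed $\sigma$, MC-CAP plays an $\epsilon/4$-optimal policy with positive probability within $n_0=e^{T(C_i+C_j)+o(T)}$ episodes. Each policy that it plays is determined by at most $n_0$ disclosed histories. Let $\Pi$ be the set of all policies that can arise in this way. This set is known in advance, contains an $\epsilon/4$-optimal policy for every $\sigma$, and satisfies $\ln|\Pi|\le e^{T(C_i+C_j)+o(T)}$.

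We evaluate $\Pi$ from uniformly random play. Consider first a deterministic policy $\pi$, written as a function of past signals. Put $\xi_t=|A|\,\mathbf 1[a_t=\pi(x_{<t})]-1$. These variables are independent, with mean 0 and variance $|A|-1$. The polynomial
$$P(\zeta)=\mathbb E\Big[r\prod_t(1+\zeta\xi_t)\Big]$$
satisfies $P(1)=J(\pi,\sigma)$.

Summing out $a_t$ replaces the law of $y_t$ by the complex measure $\bar W+\zeta(W_{\pi(x_{<t})}-\bar W)$. By Cauchy–Schwarz, its $\ell_1$ norm is at most $(1+2|A|\Delta|\zeta|^2)^{1/2}$. Hence $|P(\zeta)|\le e^{4|A|\Delta T}$ on the circle $|\zeta|=2$.

Let $k=\lceil7|A|\Delta T\rceil$. By Cauchy's estimate, the terms of degree above $k$ contribute at most $e^{4|A|\Delta T}2^{-k}=o(1)$ to $P(1)$. The observable quantity
$$r\sum_{|S|\le k}\ \prod_{t\in S}\xi_t$$
therefore estimates $J(\pi,\sigma)$ with bias $o(1)$. Its second moment is at most
$$d=\sum_{l\le k}\binom Tl(|A|-1)^l=e^{O(T\Delta\ln(e/\Delta))}.$$
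A randomized policy is a mixture of deterministic ones, and averaging their estimators preserves both bounds.

Using medians of means, $O(d\epsilon^{-2}\ln(|\Pi|/\epsilon))$ episodes estimate the values of all policies in $\Pi$ within $\epsilon/4$, with probability at least $1-\epsilon/4$. The policy with the best estimate has expected suboptimality at most $\epsilon$.

**Lower bound.** Theorem 3 gives the lower bound $C_i$. We now obtain $\Omega(\Delta\ln(e/\Delta))$.

*Moments.* We have $\mathbb E_\pm s=\pm\Delta$ and $\mathbb E_\pm s^2\le2\Delta$. For any action $a$ and function $f$, Cauchy–Schwarz gives
$$|\mathbb E_af-\mathbb E_+f|^2\le2\Delta(\mathbb E_af^2+\mathbb E_+f^2).$$
Taking $f=s^2$ and using $|s|\le1$ yields $\mathbb E_as^2\le6\Delta$. Taking $f=s$ then yields $|\mathbb E_as|\le5\Delta$.

*Hidden bits.* The opponent plays a constant action and holds a uniform secret $\theta\in\{\pm1\}^T$. Let $m=\lceil1000/\Delta\rceil$ and $\lambda=3/(2m\Delta)$. Form $G=\lfloor T/m\rfloor$ disjoint groups of $m$ rounds. For each group, the opponent independently draws a sign with mean $\sin\big(\lambda\sum_t\theta_ts(y_t)\big)$, where the sum is over the group.

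If the learner plays $\theta$, the argument of the sine has mean $3/2$ and variance at most $0.0045$. Each sign then has mean at least $\sin(3/2)-0.0045/2>0.99$.

Now fix any action sequence $\mathbf a$, and let $\varphi_t=\mathbb E_{a_t}e^{\mathrm i\lambda s}$. A group's sign has mean
$$\mu(\theta)=\operatorname{Im}\prod_t(\operatorname{Re}\varphi_t+\mathrm i\,\theta_t\operatorname{Im}\varphi_t).$$
The moment bounds give $|\operatorname{Im}\varphi_t|\le5\lambda\Delta+\lambda^3\Delta\le6\lambda\Delta$. Expanding the product, we get $\mathbb E_\theta\mu=0$ and
$$\mathbb E_\theta\mu^2\le\prod_t|\varphi_t|^2-\prod_t(\operatorname{Re}\varphi_t)^2\le\sum_t(\operatorname{Im}\varphi_t)^2\le\frac{81}m\le\frac\Delta{10}.\tag{7}$$

*A test with no low-degree part.* Identify sign vectors with $\mathbb F_2^G$, sending the all-plus vector to 0. A Hamming ball of radius $G/10$ has at most $2^{0.47G}$ points. By the Gilbert–Varshamov bound [21], for large $G$ there is a linear code $\mathcal C$ of dimension $\lceil G/2\rceil$ and distance greater than $G/10$. By counting, some $w$ lies at distance greater than $G/10$ from $\mathcal C^\perp$.

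Set $f(z)=(-1)^{w\cdot z'}$ if $z$ is within distance $G/20$ of a codeword $z'$, and $f(z)=0$ otherwise. Then $f(z+z')=(-1)^{w\cdot z'}f(z)$ for every $z'\in\mathcal C$. The Fourier support of $f$ therefore lies in $w+\mathcal C^\perp$, and it contains only degrees above $G/10$.

*Indistinguishability.* The opponent pays with probability $1/2+f(z)/4$, where $z$ is its vector of signs. Playing $\theta$ earns $3/4-o(1)$.

Let $g_\theta(\mathbf a)=\mathbb E[f(z)\mid\mathbf a]$. The group means depend on disjoint parts of $\theta$ and are centered. Thus (7) and Parseval's identity give, for every $\mathbf a$,
$$\mathbb E_\theta\,g_\theta(\mathbf a)^2\le\alpha:=(\Delta/10)^{G/10}.$$

Compare this opponent with one that pays by tossing a fair coin. The relative entropy of the fair payment with respect to the actual payment is at most $g_\theta(\mathbf a)^2$. By the chain rule, the relative entropy between the two training records, averaged over $\theta$, is at most $n\alpha$.

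Under the fair coin, the output policy is independent of $\theta$. Its value against the actual opponent, averaged over $\theta$, is therefore at most $1/2+\sqrt\alpha/4$. If $n\le1/(T\alpha)$, Pinsker's inequality shows that the policy actually learned also has average value at most $1/2+o(1)$.

Since $\epsilon<1/4$, the exponent is at least $\ln(10/\Delta)/(10m)-o(1)$, which is $\Omega(\Delta\ln(e/\Delta))$. ∎
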